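\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for the exchange method]
{A short convergence proof for the exchange method in semi-infinite
polynomial programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Guo solve semi-infinite polynomial programming (SIPP) problems
by an exchange algorithm with semidefinite relaxations. We first prove
their convergence theorem by exhibiting a closed set that contains all
the iterates. The proof uses no value function, no uniform estimate and
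no subsequence of indices. We then treat noncompact index sets. One
extra factor of the homogenizing variable reduces every such problem to
the compact case, without a genericity assumption. Finally, we give a
direct proof of their genericity theorem.
\end{abstract}
\maketitle

\section{Introduction}

This note concerns the \emph{semi-infinite polynomial programming}
(SIPP) problem
\[
(P):\left\{
\begin{aligned}
f^*:=\min_{x\in X}&\ f(x)\\
\text{s.t.}&\ g(x,u)\ge 0,\ \forall~u\in U,
\end{aligned}
\right.
\]
in which $X\subseteq\RR^n$ is a compact semialgebraic set, the index set
\[
U=\{u\in\RR^p\mid h_1(u)\ge0,\ldots,h_m(u)\ge0\}
\]
is nonempty, and $f,g,h_j$ are real polynomials. A constant $h_j$ would
be redundant, so we suppose there is none.

The exchange method, which goes back to Blankenship and Falk \cite{BF},
minimizes $f$ under finitely many of the constraints, adds the most
violated ones, and repeats. Wang and Guo \cite{WG} solve its subproblems
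by semidefinite (SDP) relaxations. Their main theorem
\cite[Theorem 3.4]{WG} says that, for compact $U$, either the method
stops at a solution of $(P)$ or every limit point of its iterates is a
solution. For generic noncompact $U$, they reduce $(P)$ to this case by
homogenization \cite[Theorems 4.6 and 4.10]{WG}.

The work in the convergence theorem is to show that a limit point is
feasible. We know three earlier ways of doing this. Wang and Guo follow
Hettich and Kortanek \cite[Theorem 7.2]{HK}, and combine the continuity
of the value function $v(x)=\min_{u\in U}g(x,u)$ with the uniform
continuity of $g$. A second way, in the tradition of Kelley \cite{Kel},
uses a uniform estimate to show that iterates with large violation are
far apart; see Mutapcic and Boyd \cite{MB} and Harwood, Papageorgiou and
Trespalacios \cite[Lemma 2]{HPT}. The third and simplest can be found in
Seidel and K\"ufer \cite[Lemma 3.2]{SK}. It passes to a convergent
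subsequence of the iterates, then to a further subsequence along which
the added indices converge, and evaluates a chain of limits in which one
sequence is shifted against the other.

Our proof replaces the second subsequence, the shift and the chain of
limits by a single set. This set is closed, it contains every iterate,
and membership of the limit point in it is literally the constraint to
be verified. The difference $g(x,z)-g(\bar x,z)$ used to define it is
taken from the argument of \cite{HK,WG}, where it is an error term to be
estimated. Here it cancels. Since the proof in \cite{SK} is already
short, the saving over it is necessarily modest.

The saving is larger for noncompact $U$. The reduction in \cite{WG}
rests on the implicit function theorem (through \cite[Lemma 2.10]{GWZ}),
on a computation with Euler's identity, and on resultants and
discriminants. We show that none of these is needed if the homogenized
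constraint is multiplied by the homogenizing variable, and that the
reduction is then valid for every $U$. Homogenizing above the degree is
a familiar device \cite{MLM,PVZ}; see also \cite{HNY}. The closest
precedent that we know is \cite[Theorem 2.3(b)]{GWZ}, where such a
factor removes the same genericity assumption from the minimization of
certain rational functions.

Section \ref{sec:alg} recalls the algorithm, and Section
\ref{sec:compact} proves its convergence. Section \ref{sec:noncompact}
treats noncompact index sets and reproves the two homogenization
theorems of \cite{WG}. No result of \cite{WG} is used.

\vspace{8pt}\noindent{\bf Notation.}
We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean norm, and
$\cl$ for closure. A limit point of a sequence is a point each of whose
neighborhoods contains infinitely many terms. If $(P)$ is infeasible,
then $f^*=+\infty$.

\section{The exchange algorithm with SDP relaxations}\label{sec:alg}

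The following is \cite[Algorithm 3.1]{WG}, without a cap on the number
of iterations.

\begin{alg}\label{alg:ex} Exchange method for SIPP

\noindent\textbf{Input:} The data $f,g,X,U$ and a tolerance
$\epsilon\ge0$.

\noindent\textbf{Output:} A set $X^*\subseteq X$.
\begin{enumerate}
\item[\itshape Step 1] Pick a finite set $U_0\subseteq U$ and put $k=0$.
\item[\itshape Step 2] Find the set $S_k$ of global minimizers of
\[
(P_k):\quad \min_{x\in K_k}f(x),\qquad
K_k:=\{x\in X\mid g(x,u)\ge0,\ \forall~u\in U_k\}.
\]
\item[\itshape Step 3] For each $x\in S_k$, find the set $T(x)$ of
global minimizers of
\[
(Q_x):\quad \min_{u\in U}g(x,u).
\]
Put $U_{k+1}=U_k\cup\bigcup_{x\in S_k}T(x)$.
\item[\itshape Step 4] Let $X^*$ consist of those $x\in S_k$ for which
the minimum of $(Q_x)$ is at least $-\epsilon$. Stop if
$X^*\neq\emptyset$. If not, increase $k$ by one and return to Step 2.
\end{enumerate}
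\end{alg}

\begin{remark}\label{rk:subsets}
In \cite{WG}, $(P_k)$ is solved by Lasserre's hierarchy \cite{Las} and
$(Q_x)$ by Nie's Jacobian relaxation \cite{NieJ}. The success of these
solvers is a hypothesis of the convergence theorem, there as here, so
their construction plays no part below. Our proofs remain valid if $S_k$
and each $T(x)$ are replaced by nonempty subsets, for instance by single
points.
\end{remark}

\section{SIPP with a compact index set}\label{sec:compact}

\subsection{Convergence}
The next statement is \cite[Theorem 3.4]{WG}. We have written out two of
its conventions: $U$ is compact throughout that section of \cite{WG},
and the proof there uses the exact stopping test $\epsilon=0$.

\begin{theorem}\label{th:main}
Let $X$ and $U$ be compact and $\epsilon=0$. Assume that in every
iteration
\begin{enumerate}
\item[(a)] $(P_k)$ and all $(Q_x)$, $x\in S_k$, are solved globally;
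\item[(b)] $S_k$ and at least one $T(x)$, $x\in S_k$, are nonempty.
\end{enumerate}
If Algorithm \ref{alg:ex} stops, then every point of $X^*$ solves $(P)$.
If it does not stop, then every sequence $\{x^k\}$ with $x^k\in S_k$ has
a limit point, and all of its limit points solve $(P)$.
\end{theorem}

\begin{proof}
Since $(P_k)$ is a relaxation of $(P)$, we have $f\le f^*$ on $S_k$.
The points of $X^*$ are also feasible for $(P)$, so they solve it.

Suppose the algorithm does not stop. As $X$ is compact, $\{x^k\}$ has
limit points; let $\bar x$ be any of them. A closed set that contains
$x^k$ for all large $k$ contains $\bar x$. Hence $f(\bar x)\le f^*$, and
$\bar x$ lies in each of the decreasing closed sets $K_k$.

It remains to show that $g(\bar x,u)\ge0$ for a given $u\in U$. The set
\begin{equation}\label{eq:C}
C:=\{x\in X\mid g(x,u)\ge g(x,z)-g(\bar x,z)\ \text{for some}\ z\in U\}
\end{equation}
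is the projection of a compact subset of $X\times U$, so it is closed.
It contains every $x^k$: a minimizer $z\in T(x^k)$ exists because $U$ is
compact, it satisfies $g(x^k,u)\ge g(x^k,z)$, and $g(\bar x,z)\ge0$
because $\bar x\in K_{k+1}$. Therefore $\bar x\in C$, which says that
$g(\bar x,u)\ge0$.
\end{proof}

The same set handles the positive tolerance used in computations. The
conclusion is well known (cf.\ \cite{HPT,MB}).

\begin{cor}
If $\epsilon>0$ and the other hypotheses of Theorem \ref{th:main} hold,
then Algorithm \ref{alg:ex} stops. Each $x\in X^*$ satisfies
$f(x)\le f^*$ and $g(x,u)\ge-\epsilon$ for all $u\in U$.
\end{cor}

\begin{proof}
If it does not stop, take $x^k$ and $\bar x$ as above, and replace
$g(x,u)$ by $-\epsilon$ in \eqref{eq:C}. Since $g(x^k,z)<-\epsilon$ for
$z\in T(x^k)$, the set still contains every $x^k$. So it contains
$\bar x$, that is, $-\epsilon\ge0$, a contradiction. The two
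inequalities follow from Steps 2 and 4.
\end{proof}

\subsection{Examples on the hypotheses}
The wording of \cite[Theorem 3.4]{WG} might suggest two statements
stronger than Theorem \ref{th:main}. Both are false. First, the
compactness of $U$ is not repeated in that statement, but (a) and (b) do
not suffice without it.

\begin{example}\label{ex:unbounded}
Take $X=[-1,1]$, $U=[0,\infty)$, $U_0=\{1\}$ and
\[
f(x)=-x,\qquad g(x,u)=(2u^2+1)(xu-1)^2-2-x.
\]
Since $g(x,0)=-1-x$ and $g(-1,\cdot)\ge0$ on $U$, the only feasible
point is $-1$. Suppose $U_k$ is a finite subset of $[1,\infty)$. Then
$g(0,u)=2u^2-1>0$ on $U_k$, so $K_k$ contains a neighborhood of $0$ and
$S_k=\{x^k\}$ with $0<x^k\le1$. The problem $(Q_{x^k})$ has the negative
minimum $-2-x^k$, attained only at $1/x^k\ge1$. By induction, (a) and
(b) always hold, the algorithm never stops, and all iterates are
positive. No limit point is feasible.\hfill$\square$
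\end{example}

Second, the words ``at least one'' in (b) do not allow Step 3 to discard
the minimizers that belong to the other points of $S_k$.

\begin{example}
Take $X=[0,1]\times\{0,1\}$, $U=[0,1]^2$, $U_0=\{(1,0)\}$ and
\[
f(x)=-x_1,\qquad g(x,u)=u_1^2-2u_1x_1+u_2(1-2x_2).
\]
For $0<t\le1$, both $(t,0)$ and $(t,1)$ are infeasible,
$T((t,0))=\{(t,0)\}$, and this index imposes $x_1\le t/2$. If only the
sets $T(x)$ with $x_2=0$ are added, then
$S_k=\{2^{-k-1}\}\times\{0,1\}$. The points $(2^{-k-1},1)$ tend to
$(0,1)$, which violates the constraint with index $(0,1)$.
\hfill$\square$
\end{example}

If some minimizers are discarded, the proof of Theorem \ref{th:main}
still applies to every sequence for which $T(x^k)$ meets $U_{k+1}$ for
all $k$.

\section{SIPP with a noncompact index set}\label{sec:noncompact}

Now let $U$ be arbitrary. Write $\tilde u=(u_0,u)\in\RR^{p+1}$ and
$d=\deg_u g$, and form the polynomials
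\[
\tilde g(x,\tilde u)=u_0^{d}\,g(x,u/u_0),\qquad
\tilde h_j(\tilde u)=u_0^{\deg h_j}\,h_j(u/u_0).
\]
Put
\[
\begin{aligned}
\widetilde U&=\{\tilde u\mid \|\tilde u\|=1,\ u_0\ge0,\
\tilde h_j(\tilde u)\ge0,\ j\in[m]\},\\
U_+&=\{\tilde u\in\widetilde U\mid u_0>0\}.
\end{aligned}
\]
Following Nie \cite{NieD}, we call $U$ \emph{closed at $\infty$} when
$\cl(U_+)=\widetilde U$. We compare $(P)$ with two SIPP problems over
the compact index set $\widetilde U$:
\[
(\widetilde P):\left\{
\begin{aligned}
\min_{x\in X}&\ f(x)\\
\text{s.t.}&\ \tilde g(x,\tilde u)\ge0,\ \forall~\tilde u\in\widetilde U,
\end{aligned}\right.
\quad
(P^+):\left\{
\begin{aligned}
\min_{x\in X}&\ f(x)\\
\text{s.t.}&\ u_0\,\tilde g(x,\tilde u)\ge0,\
\forall~\tilde u\in\widetilde U.
\end{aligned}\right.
\]
The first is the reformulation of Wang and Guo, and part (b) below is
\cite[Theorem 4.6]{WG}.

\begin{theorem}\label{th:equiv}
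\leavevmode
\begin{enumerate}
\item[(a)] For every $U$, the problems $(P)$ and $(P^+)$ have the same
feasible set.
\item[(b)] The feasible set of $(\widetilde P)$ is contained in that of
$(P)$, so its optimal value is at least $f^*$. If $U$ is closed at
$\infty$, the feasible sets and the optimal values agree.
\end{enumerate}
\end{theorem}

\begin{proof}
With $t=(1+\|u\|^2)^{-1/2}$, the map $u\mapsto(t,tu)$ is a bijection
from $\RR^p$ onto the hemisphere $\{\|\tilde u\|=1,\ u_0>0\}$, and
\[
\tilde h_j(t,tu)=t^{\deg h_j}h_j(u),\qquad
\tilde g(x,(t,tu))=t^d g(x,u).
\]
So $x\in X$ is feasible for $(P)$ exactly when $\tilde g(x,\cdot)\ge0$
on $U_+$. Part (a) follows because $u_0$ is positive on $U_+$ and zero
on the rest of $\widetilde U$. Part (b) follows because
$U_+\subseteq\widetilde U$ and nonnegativity passes to $\cl(U_+)$.
\end{proof}

Theorems \ref{th:main} and \ref{th:equiv}(a) immediately give the
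following.

\begin{cor}\label{cor:all}
Let $X$ be compact and $U$ arbitrary. Apply Algorithm \ref{alg:ex} with
$\epsilon=0$ to $(P^+)$, and assume hypotheses {\upshape(a)} and
{\upshape(b)} of Theorem \ref{th:main} for this run. Then either it
stops with solutions of $(P)$, or every sequence $x^k\in S_k$ has a
limit point and all of its limit points solve $(P)$.
\end{cor}

Global solution of the subproblems remains a hypothesis here. We make no
claim about the effect of the extra factor on the SDP relaxations.

\begin{example}
In \cite[Example 4.8]{WG}, one has $X=[1,2]$, $g=x(u_1-u_2+1)$ and
$U=\{u\in\RR^2\mid u_1^2(u_1-u_2)=1\}$. Every point of $X$ is feasible
for $(P)$. However, $(\widetilde P)$ is infeasible, because
$\tilde g=-x$ at $(0,0,1)\in\widetilde U$. In $(P^+)$ the constraint
with this index reads $0\ge0$, and the feasible set is again $X$.
\hfill$\square$
\end{example}

Corollary \ref{cor:all} does not involve closedness at $\infty$. To
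recover the result of Wang and Guo on $(\widetilde P)$ as well, we give
a direct proof of \cite[Theorem 4.10]{WG}. Its first step is the
standard passage from independent gradients to a strictly feasible
direction, as in the constraint qualification of Mangasarian and
Fromovitz \cite{MF}.

For $j\in[m]$, let $\hat h_j(u)=\tilde h_j(0,u)$ be the leading form of
$h_j$, and put $\hat h_{m+1}(u)=\|u\|^2-1$. The symbols $\Res$ and
$\Delta$ are defined in Appendix \ref{app}. Note that every point of
$\widetilde U\setminus\cl(U_+)$ has $u_0=0$.

\begin{theorem}\label{th:generic}
Suppose $U$ is not closed at $\infty$. Let
$(0,\bar u)\in\widetilde U\setminus\cl(U_+)$ and
$J=\{j\in[m+1]\mid\hat h_j(\bar u)=0\}$.
\begin{enumerate}
\item[(a)] If $|J|>p$, then
$\Res(\hat h_{j_1},\ldots,\hat h_{j_{p+1}})=0$ for any distinct
$j_1,\ldots,j_{p+1}\in J$.
\item[(b)] If $|J|\le p$, then $\Delta(\hat h_j: j\in J)=0$.
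\end{enumerate}
\end{theorem}

\begin{proof}
Let $I=J\cap[m]$, so that $J=I\cup\{m+1\}$. We claim that the vectors
$\nabla\hat h_j(\bar u)$, $j\in I$, are linearly dependent. Otherwise
there is $w\in\RR^p$ with $\nabla\hat h_j(\bar u)^Tw=1$ for all $j\in I$
(any $w$ will do if $I=\emptyset$). Along the curve
$c(t)=(t^2,\bar u+tw)$ we have
\[
\tilde h_j(c(t))=\hat h_j(\bar u)+t\,\nabla\hat h_j(\bar u)^Tw+O(t^2),
\qquad j\in[m].
\]
This is $t+O(t^2)$ for $j\in I$, and it tends to $\hat h_j(\bar u)>0$
for $j\notin I$. Hence $c(t)/\|c(t)\|\in U_+$ for small $t>0$. These
points tend to $(0,\bar u)$, a contradiction.

The homogenizations of the $\hat h_j$, $j\in J$, are the forms
$\hat h_j(u)$, $j\in I$, and $\|u\|^2-u_0^2$. All of them vanish at
$(1,\bar u)$, which gives (a). Those with $j\in I$ do not involve $u_0$,
so their gradients in $(u_0,u)$ at this point are still dependent, which
gives (b).
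\end{proof}

\begin{remark}
For completeness, we check that the situation in this proof does not
occur for generic $h_j$ of given degrees. Bertini's theorem
\cite[III, Corollary 10.9]{Har} states that a general member of a base
point free linear system on a smooth complex projective variety is
smooth. The quadric $u_1^2+\cdots+u_p^2=u_0^2$ is smooth and omits
$[1:0:\cdots:0]$, so the forms of a given positive degree in $u$ have no
base point on it. By repeated application, for generic
$\hat h_1,\ldots,\hat h_m$ each subfamily has independent gradients at
all of its common zeros on the quadric. Thus a generic $U$ is closed at
$\infty$, and $(P)$ is then equivalent to $(\widetilde P)$.
\end{remark}

\appendix
\section{Conventions for resultants and discriminants}\label{app}

We use only the following defining properties \cite{GKZ,NieD}, and only
in Theorem \ref{th:generic}. Let $F_1,\ldots,F_r$ be forms of positive
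degrees in $p+1$ variables.
\begin{itemize}
\item For $r=p+1$, the \emph{resultant} $\Res(F_1,\ldots,F_r)$ is a
polynomial in the coefficients that vanishes exactly when the forms have
a common zero in $\CC^{p+1}\setminus\{0\}$.
\item For $r\le p$ and forms that are not all linear, the
\emph{discriminant} $\Delta(F_1,\ldots,F_r)$ is a polynomial in the
coefficients that vanishes exactly when they have such a common zero at
which their gradients are linearly dependent.
\end{itemize}
For polynomials in $u\in\RR^p$, both symbols refer to the
homogenizations in $(u_0,u)$, as in \cite{WG}.

\end{document}
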